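\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usetikzlibrary{automata,arrows.meta}
\usepackage{hyperref}

\spnewtheorem*{proofidea}{Proof Idea}{\itshape}{\rmfamily}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\acc}{s_{\mathrm{acc}}}

\title{Reachability Games on History-Constrained Systems with
Finite-Automaton Guards:\\ A Short Proof of EXPTIME-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability Games on History-Constrained Systems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A history-constrained system (HCS) is an automaton that may take a transition
only when the word read so far is accepted by that transition's guard.
Kuijer, Purser, Sinclair-Banks, and Totzke proved that solving reachability
games on finite HCS with DFA guards is \EXP-complete. Their lower bound goes
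through countdown games and implements binary addition in the guards.

We give a shorter proof that needs neither step. The guards store the tape of
an alternating polynomial-space Turing machine, and the legal moves of the game
are exactly the steps of the machine. The only result this proof imports is
$\textsf{APSPACE}=\EXP$. It also shows that, when the alphabet is part of the
input, hardness holds for deterministic systems whose guards have two states
each.
\end{abstract}

\section{Introduction}\label{sec:introduction}

History-constrained systems (HCS) were introduced by Kuijer, Purser,
Sinclair-Banks, and Totzke~\cite{KPST26} to describe components that coordinate
through a public log of actions. An outer automaton writes the log. Each of its
transitions has a guard, a second automaton that reads the log and decides
whether the transition is currently available. Dividing the outer states
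between a controller and its environment gives a game. The main theorem about
these games~\cite[Theorem~2]{KPST26} says that, when the outer automaton is an
NFA and the guards are DFAs, it is \EXP-complete to decide whether the
controller can force a visit to a target state.

The opening example of that paper is a traffic light that may turn green only
if the other light's latest change was to red~\cite[Fig.~1]{KPST26}. The guard
for this rule has two states and acts as one bit of memory: some actions set
it, some clear it, and the others leave it alone. We observe that such guards
already account for the full complexity of the problem. ``The latest symbol
written in cell $i$ is $a$'' is a condition of the same form, and it is all
that a Turing machine ever asks of its tape.

\subsubsection{Contributions}
We reprove the theorem, replacing its lower bound by a direct simulation.

\paragraph{A simpler reduction.}
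The earlier argument starts from countdown games, whose hardness is itself
proved by encoding the computations of an alternating Turing machine in a
counter~\cite[Theorem~4.5]{JLS08}. It then normalises the weights to powers of
two and spreads the counter over the guards, one bit each. After every addition
one player announces the carries, a false announcement sends a guard to a sink,
and a final chain of transitions inspects all the
guards~\cite[Lemma~3]{KPST26}.

We go from the machine to the HCS without a counter in between
(Lemma~\ref{lem:lower}). There is one kind of guard and one kind of transition.
Neither player can make a false announcement, so there is nothing to punish and
no final inspection.

\paragraph{A smaller hard class.}
The systems we build are deterministic, have no $\varepsilon$-transitions, and
use only two-state guards. As in~\cite{KPST26}, their alphabet grows with the
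input. For completeness we include the upper bound, which is the product
construction of~\cite{KPST26} in a form that covers NFA guards, and the
consequences for other winning conditions stated there. That paper's results on
succinctness and on guards with counters are outside the scope of this note.

\subsubsection{Related work}
Giving each tape cell its own small piece of state is a classical idea, and we
claim no credit for it. Kozen~\cite{Kozen77} checks a computation position by
position with a family of DFAs. Jones, Landweber, and Lien~\cite{JLL77}
simulate a linearly bounded automaton by a Petri net with a place for each pair
of a cell and a symbol (see also~\cite{Esparza98}); our guards play the role of
those places. Laroussinie and Schnoebelen~\cite{LS00} obtain \EXP-hardness for
products of automata by simulating alternating machines.

The nearest model with regular guards that we know of is the pushdown system
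with checkpoints of Esparza, Ku\v{c}era, and Schwoon~\cite{EKS03}, in which
finite automata inspect the stack. Its \EXP\ lower bound also starts from
alternating machines. What we add is the observation that an HCS executes the
cell-by-cell encoding as it stands, with one transition per machine step.

\section{Preliminaries}\label{sec:preliminaries}

We write $\ZZ_n$ for the integers modulo $n$, and $\tau[i\mapsto b]$ for the
function that sends $i$ to $b$ and agrees with $\tau$ elsewhere. An NFA may
have $\varepsilon$-transitions. A DFA has none, and has at most one transition
per state and letter; it is \emph{complete} if it always has exactly one.

\subsection{Reachability Games}

A \emph{reachability game} is a directed graph, possibly infinite and without
dead ends, with an initial vertex, a set of targets, and an owner in
$\set{0,1}$ for each vertex. Starting from the initial vertex, the owner of the
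current vertex repeatedly chooses a successor. Player~0 wins the resulting play
if it visits a target, and Player~1 wins it otherwise. A player \emph{wins the
game} if they have a strategy, which may depend on the whole past, that wins
every play consistent with it. To \emph{solve} a game is to decide whether
Player~0 wins it.

Finite games are solved in polynomial time by the usual \emph{attractor}
computation. Mark the targets. Then keep marking any vertex of Player~0 with a
marked successor and any vertex of Player~1 with only marked successors. From a
marked vertex, Player~0 can force the play through ever earlier marked vertices
to a target. From an unmarked vertex, Player~1 can avoid the marked ones
forever.

Both bounds use the following standard form of bisimulation. A \emph{folding}
of a game $H$ into a game $H'$ is a map $f$ on vertices that preserves the
initial vertex, owners, targets and non-targets, and maps the successors of
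each vertex $v$ onto the successors of $f(v)$.

\begin{lemma}\label{lem:folding}
If $H$ folds into $H'$, then a player wins $H$ if and only if that player
wins $H'$.
\end{lemma}
\begin{proof}
Maintain plays $v_0v_1\cdots$ in $H$ and $f(v_0)f(v_1)\cdots$ in $H'$. By the
condition on successors, a move in either play can be matched in the other. A
player with a winning strategy in one game follows it there, copies these moves
to the other game, and copies the opponent's moves back. The two plays have the
same winner.\qed
\end{proof}

\subsection{History-Constrained Systems}

Following~\cite{KPST26}, an HCS $A$ consists of an outer automaton
$U=(\Sigma,Q,\delta,q_0,F)$ and a \emph{guard} automaton $G_t$ over $\Sigma$
for each transition $t\in\delta$. It has type X[Y] if $U$ has type X and all
guards have type Y. A transition $t$ is \emph{enabled after} $w\in\Sigma^*$ if
$G_t$ accepts $w$.

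Given an owner for each state in $Q$, the \emph{game on $A$} starts at
$(q_0,\varepsilon)$ and has a move
\[
  (q,w)\longrightarrow(q',w\sigma)
  \qquad\text{for each $(q,\sigma,q')\in\delta$ that is enabled after $w$,}
\]
where $\sigma\in\Sigma\cup\set{\varepsilon}$. Its vertices are the pairs
reachable in this way. The vertex $(q,w)$ belongs to the owner of $q$, and is a
target if $q\in F$. As in~\cite{KPST26}, games are played only on
\emph{non-blocking} systems, in which a move is always available.

\subsection{Alternating Turing Machines}

A one-tape \emph{alternating Turing machine} $M$ has a finite set $S$ of
states, each owned by Player~0 (existential) or Player~1 (universal). These
include an initial state $s_0$, an accepting state $\acc$, and a rejecting
state. It also has a tape alphabet $\Gamma$ and a set of rules
$R\subseteq S\times\Gamma\times S\times\Gamma\times\set{-1,0,1}$. A
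configuration $(s,i,\tau)$ records the state, the head position and the tape
contents. A rule $(s,a,s',b,d)$ \emph{applies} to it if $\tau(i)=a$, and gives
the step
\begin{equation}\label{eq:step}
  (s,i,\tau)\longrightarrow(s',\,i+d,\,\tau[i\mapsto b]).
\end{equation}
We assume, as we may, that there is a rule for every pair $(s,a)$: the two
halting states only idle, and an otherwise stuck existential or universal state
moves to the rejecting or accepting state, respectively.

The configurations thus form a reachability game whose targets are those with
state $\acc$. On input $x$ it starts at $(s_0,0,\tau_0)$, where $\tau_0$ is $x$
padded with blanks. The machine \emph{accepts} $x$ if Player~0 wins this game.
We use one inclusion of $\textsf{APSPACE}=\EXP$.

\begin{theorem}[Chandra, Kozen, and Stockmeyer~\cite{CKS81}]\label{thm:cks}
For every language $K\in\EXP$ there are a one-tape alternating Turing machine
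$M$ accepting $K$ and a polynomial $p$ such that, on every input $x$, the input
and all reachable head positions lie in the cells $0,\dots,p(|x|)-1$.
\end{theorem}

\section{Games with Finite-Automaton Guards are \EXP-complete}
\label{sec:games}

The first sentence of the next theorem is~\cite[Theorem~2]{KPST26}. Throughout,
the alphabet is part of the input.

\begin{theorem}\label{thm:main}
Deciding whether Player~0 wins a reachability game on an
\textup{NFA[DFA]} is \EXP-complete. The problem is in \EXP\ even for
\textup{NFA[NFA]}, and is \EXP-hard even for \textup{DFA[DFA]} whose guards are
complete two-state DFAs.
\end{theorem}

It follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

\subsection{The Upper Bound}

\begin{lemma}\label{lem:upper}
Reachability games on \textup{NFA[NFA]} can be solved in exponential time.
\end{lemma}
\begin{proof}
Let $P$ be the disjoint union of the state sets of the guards. Let
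$X_w\subseteq P$ consist of the states reachable by reading $w$ from the
initial state of their guard. A transition $t$ is enabled after $w$ exactly
when $X_w$ contains an accepting state of $G_t$. Moreover, $X_{w\sigma}$ is
computable in polynomial time from $X_w$ and
$\sigma\in\Sigma\cup\set{\varepsilon}$. Hence $(q,w)\mapsto(q,X_w)$ folds the
game into one with at most $|Q|\cdot2^{|P|}$ vertices. Build this game by a
search from $(q_0,X_\varepsilon)$, compute its attractor, and apply
Lemma~\ref{lem:folding}.\qed
\end{proof}

\subsection{The Lower Bound}

We keep the machine's state and head position in the outer automaton, and its
tape in the guards (see Fig.~\ref{fig:reduction}).

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,thick,every node/.style={font=\small}]
  \node[state,minimum size=13mm,inner sep=1pt] (s) at (0,0) {$s,i$};
  \node[state,minimum size=13mm,inner sep=1pt] (t) at (3,0) {$s',i{+}d$};
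  \draw[->] (s) -- node[above]{$(i,r)$} node[below]{$G_{i,a}$} (t);

  \node[state] (no) at (5.8,0) {no};
  \node[state,accepting] (yes) at (9.4,0) {yes};
  \draw[->] (no) to[bend left=15]
     node[above]{write $a$ in cell $i$} (yes);
  \draw[->] (yes) to[bend left=15]
     node[below]{write $b\neq a$ in cell $i$} (no);
  \path[->] (no) edge[loop above] (no)
            (yes) edge[loop above] (yes);
\end{tikzpicture}
\caption{The whole reduction. Left: the outer transition for a cell $i$ and a
rule $r=(s,a,s',b,d)$. Right: its guard $G_{i,a}$, which starts in ``yes'' if
$\tau_0(i)=a$ and in ``no'' otherwise. The loops read all letters $(j,r')$ with
$j\neq i$.}
\label{fig:reduction}
\end{figure}

\begin{lemma}\label{lem:lower}
Let $K\in\EXP$. From a word $x$ one can compute in polynomial time a
reachability game on a non-blocking \textup{DFA[DFA]}, with complete two-state
guards, that Player~0 wins if and only if $x\in K$.
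\end{lemma}
\begin{proof}
Take $M$ and $p$ from Theorem~\ref{thm:cks} and let $n=p(|x|)$. The head never
leaves the first $n$ cells, so we may index the tape by $\ZZ_n$.

\emph{The guards.}
Let $\Sigma=\ZZ_n\times R$. We read the letter $(i,r)$, where
$r=(s,a,s',b,d)$, as writing $b$ in cell $i$. Every word $w\in\Sigma^*$ then
determines a tape $\tau_w$ by
\begin{equation}\label{eq:tape}
  \tau_\varepsilon=\tau_0,\qquad \tau_{w\,(i,r)}=\tau_w[i\mapsto b].
\end{equation}
For $i\in\ZZ_n$ and $a\in\Gamma$, the language $\set{w:\tau_w(i)=a}$ is
accepted by a complete two-state DFA $G_{i,a}$. It stores whether cell $i$
holds $a$, and overwrites this bit at each letter that writes in cell $i$.

\emph{The outer automaton.}
The states are the pairs $(s,i)\in S\times\ZZ_n$, and $(s,i)$ belongs to the
owner of $s$. The initial state is $(s_0,0)$, and $F=\set{\acc}\times\ZZ_n$.
For every cell $i$ and rule $r=(s,a,s',b,d)$ there is a transition
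\[
  (s,i)\xrightarrow{\ (i,r)\ }(s',i+d)
  \qquad\text{with guard } G_{i,a}.
\]
No letter labels two transitions, so the outer automaton is deterministic. As
$M$ is fixed, there are $O(n)$ states and transitions, and each guard has
$O(n)$ transitions. The system can be written down in polynomial time.

\emph{Correctness.}
Put $f((s,i),w)=(s,i,\tau_w)$. This map preserves the initial vertex, owners,
targets and non-targets. After any word $w$, the transition from $(s,i)$ for a
rule $r=(s,a,s',b,d)$ is enabled exactly when $\tau_w(i)=a$, that is, exactly
when $r$ applies to $f((s,i),w)$. Some rule always applies, so the system is
non-blocking. By~\eqref{eq:tape}, the transition leads to a vertex with image
$(s',i+d,\tau_w[i\mapsto b])$, which by~\eqref{eq:step} is the result of
applying $r$. So $f$ is a folding into the game of $M$ on $x$. By
Lemma~\ref{lem:folding}, Player~0 wins if and only if $M$ accepts $x$.\qed
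\end{proof}

\begin{remark}
Two states are the minimum for complete guards: a complete one-state DFA
accepts everything or nothing, which leaves an ordinary finite game. With
two-state guards, the alphabet must also be allowed to grow. Over a fixed
alphabet there are only constantly many such guards, and keeping one copy of
each makes the algorithm of Lemma~\ref{lem:upper} polynomial.
\end{remark}

\subsection{Other Winning Conditions}

The same two constructions give the extensions stated
in~\cite[Abstract and Corollary~4]{KPST26}.

\begin{corollary}\label{cor:other}
Theorem~\ref{thm:main} also holds for safety and parity conditions, for energy
and mean-payoff conditions with integer weights in binary, and for
$\omega$-regular conditions given by non-deterministic B\"uchi automata.
\end{corollary}
\begin{proofidea}[Details in Appendix~\ref{app:games}]
The finite game of Lemma~\ref{lem:upper} allows the same sequences of outer
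transitions as the original, so the usual algorithms can be run on it. In the
system of Lemma~\ref{lem:lower} a play never leaves $F$, so each of these
conditions can express reaching $F$ or avoiding it.
\end{proofidea}

\appendix

\section{Remaining Proof from Section~\ref{sec:games}}\label{app:games}

The conditions of Corollary~\ref{cor:other} give Player~0 the following goals.
\begin{itemize}
\item \emph{Safety:} never visit $F$.
\item \emph{Parity:} the outer states have priorities, and the greatest one
seen infinitely often must be even.
\item \emph{Energy:} the outer transitions have weights, and an initial credit
plus the accumulated weight must stay non-negative. The credit is either given
in binary or chosen by Player~0 at the start.
\item \emph{Mean-payoff:} the limit inferior of the average weight must be at
least~$0$. Other rational thresholds reduce to this one by shifting and scaling
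the weights.
\item \emph{$\omega$-regular:} the sequence of outer transitions must be
accepted by a given non-deterministic B\"uchi automaton.
\end{itemize}

\begin{proof}[of Corollary~\ref{cor:other}]
\emph{Upper bounds.}
The vertices $(q,w)$ and $(q,X_w)$ in Lemma~\ref{lem:upper} allow the same
outer transitions. In the proof of Lemma~\ref{lem:folding} we can therefore
match each move by a move along the same outer transition. This preserves the
winner for all the conditions above. Recording the last transition in the
vertex removes parallel edges, and leaves a game with $N$ vertices and $E$
edges, both at most exponential in the input size.

Safety games are solved by computing the attractor for Player~1. Parity games
with $k$ distinct priorities are solvable in time
$O(E\cdot N^k)$~\cite{Zielonka98}, and here $k\leq|Q|$. If $W\geq1$ bounds the
absolute values of the weights, then $O(E\cdot N\cdot W)$ arithmetic operations
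suffice to find the least sufficient initial credit, if there is one, and to
solve the mean-payoff game with threshold~$0$~\cite{BCDGR11}. Finally, an
$m$-state B\"uchi automaton can be converted in exponential time into a
deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$
priorities~\cite{Piterman07}. Its product with our finite game is a parity game
of exponential size with $O(m)$ priorities. In every case the total time is at
most exponential in a polynomial of the input size.

\emph{Lower bounds.}
Take the system of Lemma~\ref{lem:lower}. Since $\acc$ only idles, a play that
enters $F$ stays there. Visiting $F$ is therefore the parity condition with
priority~$2$ on $F$ and~$1$ elsewhere. It is also recognised by a two-state
B\"uchi automaton.

Next, give weight~$0$ to the transitions that start in $F$, and weight~$-1$ to
all others. A play has mean payoff~$0$ if it visits $F$, and~$-1$ if it does
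not. A play that avoids $F$ also exhausts every initial credit. If $x\in K$,
the attractor strategy on the configurations of $M$, copied through the
folding, reaches $F$ within $c=|S|\cdot n\cdot|\Gamma|^n$ moves. So the credit
$c$ suffices if $x\in K$, and no credit suffices otherwise. The number $c$ has
polynomially many bits.

For safety, exchange the owners of all states. By the attractor computation and
Lemma~\ref{lem:folding}, Player~1 can avoid $F$ in the original game exactly
when $x\notin K$. Hence Player~0 wins the new safety game exactly when
$x\notin K$. This gives hardness, because \EXP\ is closed under
complement.\qed
\end{proof}

\end{document}
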